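# THE LEAST ERROR OF THE NAIVE BOOTSTRAP IN THE NONNORMAL CASE

Claude

*Autonomous unpublished manuscript*

Let $T$ be any real statistic of $n$ independent identically distributed observations, $T^*$ its value on a resample of size $n$, and $\theta$ a constant. Suppose the law of $T-\theta$ is at Kolmogorov distance $\delta$ from the normal laws, point masses included. It is shown that the expected Kolmogorov error $\Delta$ made in estimating this law by the conditional law of $T^*-T$ satisfies $\max(\Delta,1/n)\ge\exp(-C/\delta^2)$, with $C$ absolute. A statistic with a Poisson limit, specially defined on samples with ties, shows that for small $\delta$ only the constant $C$ can be improved. If $T^*-T$ is divided by a data-dependent norming of no larger order than the true one, some nonnormal limits can be estimated consistently, but nonnormal stable limits cannot.

**1. Introduction.** Athreya [1] showed that the bootstrap of Efron [7] fails for the mean of a population attracted to a nonnormal stable law. Knight [13], Giné and Zinn [10] and Hall [11] carried the study of the mean further. Mammen [17] proved that for linear statistics the bootstrap is consistent exactly when a normal approximation holds.

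The same pattern has been found for other classes of statistics. Fang and Santos [9], following Dümbgen [6], showed that consistency requires a Gaussian limit for directionally differentiable functions of an asymptotically Gaussian estimator. Sen, Banerjee and Woodroofe [19] established failure for the Grenander estimator. Cattaneo, Jansson and Nagasawa [3] argued heuristically that a Gaussian limit is needed for general $M$-estimators. These results depend on the form of the statistic, and they do not say how small the error can be when the limit is not normal.

This paper asks how far Athreya's negative conclusion can be pushed. Given only that the sampling law is at distance $\delta$ from normality, how well can the naive bootstrap do, if the statistic and the population are chosen in its favor? For small $\delta$, the least limiting error lies between $\exp(-C/\delta^2)$ and $\exp(-c/\delta^2)$. The lower bound needs no smoothness, symmetry or moments.

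Athreya divides the bootstrap mean by the sample maximum, which stays random in the limit. We therefore also ask whether some other estimator and some other random norming of that order could reproduce a stable limit. They cannot.

The results are stated in Section 2 and proved in Sections 3 and 4. Section 5 discusses their scope, and three auxiliary theorems are proved in the Appendix.

**2. The results.** Let $\mathbf X_n=(X_1,\dots,X_n)$ be i.i.d. with values in an arbitrary measurable space. Let $\mathbf Y_n=(Y_1,\dots,Y_n)$ be drawn from $\mathbf X_n$ at random with replacement. For a real measurable function $t$ and a constant $\theta$, put $T=t(\mathbf X_n)$, $T^*=t(\mathbf Y_n)$ and

$$G(x)=P(T-\theta\le x),\qquad H(x,\omega)=P(T^*-T\le x\mid\mathbf X_n).\tag{2.1}$$

Define

$$\Delta=E\sup_x|H(x,\omega)-G(x)|,\qquad \delta(G)=\inf_{\Psi}\sup_x|G(x)-\Psi(x)|,\tag{2.2}$$

where $\Psi$ ranges over the normal distribution functions, including those of variance zero. Neither quantity changes if $T-\theta$ and $T^*-T$ are divided by the same positive constant. A subscript $n$ is added for sequences, and the population may then depend on $n$.

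THEOREM 1. *There is an absolute constant $C$ such that, for every $n$, every population, every $t$ and every $\theta$ with $\delta(G)>0$,*

$$\max(\Delta,n^{-1})\ge\exp\{-C/\delta(G)^2\}.\tag{2.3}$$

COROLLARY 1. *If $(T_n-\theta_n)/b_n$, with constants $b_n>0$, converges in distribution to a continuous nonnormal law $G$, then $\liminf\Delta_n\ge\exp\{-C/\delta(G)^2\}>0$.*

Indeed, $\delta(G_n)\to\delta(G)$ by Pólya's theorem, and $\delta(G)>0$ because weak limits of normal laws are normal. So each of the stable laws in [1] carries a positive error bound shared by all statistics converging to it.

The next result shows that (2.3) has the right form.

THEOREM 2. *Let the $X_i$ be uniform on $(0,1)$. There is an absolute $c>0$ such that for every sufficiently large integer $m$ there are symmetric statistics $T_n$, converging in distribution to the Poisson law with mean $m$, for which, with $\theta_n=m$,*

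$$\lim_n\delta(G_n)\ge cm^{-1/2}\qquad\text{and}\qquad\limsup_n\Delta_n\le e^{-cm}.$$

COROLLARY 2. *Let $\mathcal E(d)$ be the infimum of $\limsup\Delta_n$ over all sequences of populations, statistics and constants $\theta_n$ with $\liminf\delta(G_n)\ge d$. There are absolute constants $C,c>0$ such that, for all sufficiently small $d>0$,*

$$\exp(-C/d^2)\le\mathcal E(d)\le\exp(-c/d^2).$$

The last result allows a random norming, as in [1].

THEOREM 3. *Suppose $(T_n-\theta_n)/b_n$ converges in distribution to $G$. Let $B_n>0$ be functions of $\mathbf X_n$ with $B_n/b_n$ bounded in probability. Suppose that, for a continuous nonrandom distribution function $G'$ and every $x$,*

$$P\big((T_n^*-T_n)/B_n\le x\mid\mathbf X_n\big)\to G'(x)\quad\text{in probability}.\tag{2.4}$$

*Then all moments of $G$ are finite. On the other hand, these hypotheses can hold with $G'=G$ a shifted lognormal law.*

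**3. Proof of Theorem 1.** A resample omits a fixed fraction of the data, so bootstrap expectations are smooth functions of the data. If $\Delta$ is small, $T$ is close to such a function, and so are $e^{\lambda T}$ and $e^{-\lambda T}$ for large $\lambda$. We show that this makes the first and second differences of a smoothed version of $T$ small, which gives a normal approximation.

Below, $C$ and $c$ are positive absolute constants that may change from line to line. Since $t$ is measurable for the product of some countably generated $\sigma$-field, we may take the $X_i$ to be real.

A *functional* is a symmetric measurable function $F(\zeta)$ of a finite sample $\zeta$ of any size. All functionals used here grow at most polynomially in that size. Write $\zeta-A$ for the sample with the points indexed by $A$ deleted, and put

$$D_SF(\zeta)=\sum_{A\subset S}(-1)^{|A|}F(\zeta-A),\qquad V_r(F)=\sum_{|S|=r}(D_SF)^2.$$

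Let $\nabla F$ be the vector $(D_iF)$, and let $\nabla^2F$ be the matrix $(D_{\{i,j\}}F)$ with zero diagonal. We use $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of vectors, and $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms of matrices.

Extend the $X_i$ to an infinite i.i.d. sequence. Let $N$ be an independent Poisson variable with mean $n$, so that $\eta=(X_1,\dots,X_N)$ is a Poisson process. Functionals are evaluated at $\eta$ unless otherwise indicated. If $F_k$ is the projection of $F$ on the $k$th Wiener–Itô chaos, then Mecke's formula and the Fock space representation ([15], Section 2) give

$$E\sum_{|S|=r}D_SF\,D_SF'=\sum_{k\ge r}\binom kr EF_kF'_k.\tag{3.1}$$

In particular, $\operatorname{Var}F\le EV_1(F)$.

Let $Z$ be any real function of $\mathbf X_n$ and $Z^*$ any real function of $\mathbf Y_n$. Theorem A of the Appendix supplies probability measures $\kappa_\zeta$ on the line with the following property. Let $\nu_\zeta$ be the average of $\kappa_{\zeta'}$, where $\zeta'$ retains each point of $\zeta$ independently with probability $3/4$. Then, writing $\nu(\psi)=\int\psi\,d\nu$,

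$$E\big|\nu_\eta(\psi)-E(\psi(Z^*)\mid\mathbf X_n)\big|\le Cn^{-1/6}\sup|\psi|.\tag{3.2}$$

For a positive functional $u$, let $\Gamma(u)$ be the matrix with zero diagonal and

$$\Gamma(u)_{ij}=\frac{D_{\{i,j\}}u}{u}-\frac{D_iu\,D_ju}{u^2}=\frac{u(\zeta-\{i,j\})}{u(\zeta)}-\frac{u(\zeta-i)\,u(\zeta-j)}{u(\zeta)^2},\qquad i\ne j.$$

LEMMA 1. *Let $\psi$ be bounded and $u(\zeta)=\nu_\zeta(\psi)$. For every $\zeta$:*

(i) *$V_r(u)\le3^r\operatorname{Var}_{\nu_\zeta}(\psi)$ for $r\ge1$;*

(ii) *$\nu_{\zeta-i}\le4\nu_\zeta$ for each $i$;*

(iii) *if $\psi>0$, then $\Gamma(u)+4I$ is positive semidefinite.*

PROOF. Let $e_i$ be the retention indicators and $k=\kappa_{\zeta'}(\psi)$. With $\zeta$ fixed,

$$u(\zeta-S)=E\Big[k\prod_{i\in S}4(1-e_i)\Big],\qquad D_Su=E\Big[k\prod_{i\in S}(4e_i-3)\Big].$$

The first formula gives (ii). The variables $4e_i-3$ are independent with mean $0$ and variance $3$, so the inequalities of Bessel and Jensen give (i). Under the measure with density $k/u$, the covariance matrix of the variables $4(1-e_i)$ agrees with $\Gamma(u)$ off the diagonal, and its diagonal entries are at most $4$. This gives (iii). □

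PROPOSITION 1. *Suppose $P(|Z|\le1)\ge0.9$. Let $\beta$ be the probability that $P(|Z^*-Z|\le1\mid\mathbf X_n)<0.95$. For each $\lambda>0$ there is $C_\lambda$, depending only on $\lambda$, such that*

$$P(|Z|\ge x)\le C_\lambda\{e^{-\lambda x}+e^{5\lambda x}(\beta+n^{-1/6})\},\qquad x>0.\tag{3.3}$$

PROOF. We may assume that $x>3$ and that the right side is less than $1$. Put $u_z(\zeta)=\nu_\zeta((z,\infty))$, $\chi(y)=\min\{1,(3y-1)_+\}$ and

$$F=-x+\int_{-x}^x\chi(u_z)\,dz.$$

By Lemma 1(i), $|\nabla\chi(u_z)|\le3$. By Lemma 1(ii), $\nabla\chi(u_z)=0$ unless $1/12<u_z<11/12$. In particular $V_1(F)\le36x^2$ everywhere.

By (3.2) and Markov's inequality, two statements hold outside an event of probability $\beta'\le\beta+Cxn^{-1/6}$. First, $P(|Z^*-Z|\le1\mid\mathbf X_n)\ge0.95$. Second, the set of $z\in[-x,x]$ with $|u_z-P(Z^*>z\mid\mathbf X_n)|>0.03$ has length at most $1$.

When both hold, $|u_z-1\{z<Z\}|\le0.08<1/12$ for all $z\in[-x,x]$ outside a set of length $3$. Hence $|\nabla F|\le9$, and $F$ is within $3$ of $\max(-x,\min(Z,x))$.

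If $C_\lambda$ is large, our initial assumption gives $\beta'\le0.4$ and $36x^2\beta'e^{4\lambda x}\le81$. Theorem B, with $v=81$ and $a=9$, then bounds $P(|F|\ge x-3)$ by a multiple of $e^{-\lambda x}$ depending only on $\lambda$. Adding $\beta'$ gives (3.3). □

We turn to Theorem 1. Put

$$\varepsilon=\max(\Delta,n^{-1}),\qquad \ell=\log(1/\varepsilon),\qquad L=\ell/36.$$

We must show $\delta(G)\le C\ell^{-1/2}$, so we may assume that $\ell$ exceeds any given absolute constant. Call a quantity *negligible* if it is at most $C\varepsilon^c$, and an event negligible if its probability is. Multiplication by a fixed power of $\ell$ preserves negligibility.

Let $m_0$ be a median of $G$. For any $b>0$ with $P(|T-\theta-m_0|\le b)\ge0.99$, set

$$Z=(T-\theta-m_0)/b,\qquad Z^*=(T^*-\theta-2m_0)/b.$$

The expected Kolmogorov distance between the conditional law of $Z^*-Z$ and the law of $Z$ is $\Delta$. So Proposition 1 applies with $\beta\le50\Delta$, and $\lambda=1$ gives

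$$P(|Z|\ge x)\le Ce^{-x},\qquad0<x\le L.\tag{3.4}$$

If $b$ can be taken arbitrarily small, (3.4) shows that $P(T-\theta\ne m_0)$ is negligible, and we are done. Otherwise take the least admissible $b$. Then $P(|Z|\ge1)\ge0.01$.

Write $\tau_L(x)=\max(-L,\min(x,L))$ and $\bar Z=\tau_L(Z)$. Let $\xi$ have the law of $\bar Z$, and put $\tilde\psi(z)=E\psi(z+\xi)$. For bounded Lipschitz $\psi$, (3.2), (3.4) and integration by parts give

$$E|\nu_\eta(\psi)-\tilde\psi(\bar Z)|\le C\varepsilon^c\Big(\sup|\psi|+\int|\psi'|\Big).\tag{3.5}$$

The smoothed statistic is

$$f(\zeta)=\nu_\zeta(\tau_{2L})-E\xi.$$

Everywhere, $|f|\le3L$ and $V_r(f)\le CL^2$ for $1\le r\le3$. Applying (3.5) to $\tau_{2L}$ and its square shows that

$$E|f-\bar Z|\quad\text{and}\quad E|\operatorname{Var}_{\nu_\eta}(\tau_{2L})-\operatorname{Var}\xi|\quad\text{are negligible}.\tag{3.6}$$

By (3.4), $\operatorname{Var}\xi\le C$. So Lemma 1(i) gives an absolute constant $v$ such that, outside a negligible event,

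$$V_1(f)+V_2(f)\le v.\tag{3.7}$$

The main step is the following.

PROPOSITION 2. *Outside a negligible event, $|\nabla f|_\infty\le C\ell^{-1/2}$ and $\|\nabla^2f\|\le C\ell^{-1/2}$.*

Assume this for the moment. Since $\bar Z$ has median $0$, we have $E|\bar Z-Ef|\ge E|\bar Z|\ge0.01$, and so $\operatorname{Var}f\ge c$ by (3.6). In the notation of Theorem C, Proposition 2 and (3.7) give $\alpha(f)\le C\ell^{-1/2}$ and $\Lambda(f)\le C$; on the exceptional events we use $V_r(f)\le CL^2$.

By Theorem C, the law of $f$ is within Kolmogorov distance $C\ell^{-1/2}$ of a normal law of variance at least $c$. Since $P(|f-Z|>1/\ell)$ is negligible, the same is true of $Z$. This proves Theorem 1.

To prove Proposition 2, we need to pass from approximate identities between functionals to approximate identities between their differences.

LEMMA 2. *Suppose $\psi$, $g$ and the first three derivatives of $g$ are bounded by $A$. Let $w(\zeta)=\nu_\zeta(\psi)-g(f(\zeta))$. If $E|w|\le A\beta$, then*

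$$E\{w^2+V_1(w)+V_2(w)\}\le CA^2L^4\beta^{1/3}.$$

PROOF. For $|S|=3$, let $Q(y)=\sum_{B\subset S}(-1)^{|B|}D_Bf\prod_{i\in B}y_i$. At the vertices of $[0,1]^S$ this polynomial takes the values $f(\zeta-B)$, $B\subset S$. Hence $-D_Sg(f)$ is the integral over the cube of the mixed third derivative of $g\circ Q$.

By the chain rule, $|D_Sg(f)|\le CA\sum\prod_j|D_{B_j}f|$, where the sum is over lists of at most three nonempty sets $B_j$ with union $S$. Each list determines $S$. Squaring and summing therefore gives

$$V_3(g(f))\le CA^2\{1+V_1(f)+V_2(f)+V_3(f)\}^3\le CA^2L^6.$$

With Lemma 1(i), this yields $w^2+V_3(w)\le CA^2L^6$. Also $Ew^2\le2A^2\beta$. Finally, $1+k+\binom k2\le C\{1+\binom k3\}^{2/3}$, so (3.1) and Hölder's inequality give

$$E\{w^2+V_1(w)+V_2(w)\}\le C(Ew^2)^{1/3}\{Ew^2+EV_3(w)\}^{2/3}.\qquad\square$$

PROOF OF PROPOSITION 2. By (3.5) and (3.6),

$$E|\nu_\eta(\psi)-\tilde\psi(f)|\le C\varepsilon^c\Big(\sup|\psi|+\sup|\psi'|+\int|\psi'|\Big).\tag{3.8}$$

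*Step 1: first differences.* We show that one large difference would force the tail of $\xi$ to be heavier than Theorem B allows.

Let $h=1/\ell$. For $z\in h\mathbb Z\cap[-5L,5L]$, take a smooth nondecreasing $\psi_z$ that equals $0$ on $(-\infty,z]$ and $1$ on $[z+h,\infty)$, with its first three derivatives bounded by $C\ell^3$. Put $w_z=\nu(\psi_z)-\tilde\psi_z(f)$. There are at most $C\ell^2$ values of $z$.

By (3.8), Lemma 2 and Markov's inequality, there are an absolute $\gamma>0$ and a set $\Omega_0$ of samples, with $P(\eta\notin\Omega_0)$ negligible, on which (3.7) holds and

$$|w_z(\zeta)|\le\varepsilon^\gamma,\qquad|w_z(\zeta-i)|\le\varepsilon^\gamma\qquad\text{for all }z,i.$$

Let $a=\sup_{\Omega_0}|\nabla f|_\infty$, so that $a\le\sqrt v$. We claim that $a\le C\ell^{-1/2}$, and may assume $a>\ell^{-1/2}\ge8h$.

Choose $\zeta\in\Omega_0$ and $i$ such that $d=f(\zeta-i)-f(\zeta)$ satisfies $|d|\ge a/2+2h$. Suppose $d>0$. Lemma 1(ii) gives

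$$\tilde\psi_z(f(\zeta)+d)\le4\tilde\psi_z(f(\zeta))+5\varepsilon^\gamma.$$

Given $y\in[0,L]$, choose $z$ with $y\le z-f(\zeta)<y+h$. It follows that

$$P(\xi\ge y-a/2)\le4P(\xi\ge y)+5\varepsilon^\gamma.\tag{3.9}$$

If $d<0$, the functions $1-\psi_z$ give (3.9) for $-\xi$ instead.

Let $j=\lfloor c_1\ell\rfloor$, where $c_1$ is a small absolute constant; in particular $ja/2\le L$. Apply (3.9) at $y=a/2,a,\dots,ja/2$. Since $\xi$ has median $0$, we get $P(|\xi|\ge ja/2)\ge4^{-j}/2-2\varepsilon^\gamma$. For $c_1$ small enough, (3.6) now gives

$$P(|f|\ge ja/2-1)\ge4^{-j-1}.\tag{3.10}$$

Apply Theorem B to $f$ with $x=ja/2-1$ and $\lambda=4/a$. Here $e^{4\lambda x}\le e^{8j}$, so its hypothesis holds if $c_1$ is small enough. It bounds the left side of (3.10) by $2\exp(-2j+C/a+C/a^2)$. Since $\log4<2$ and $a\le\sqrt v$, we conclude that $j\le C/a^2$. This proves the claim.

Now put $R=\sqrt\ell$ and apply Theorem B again, with $x=R-1$ and $\lambda=c_2\sqrt\ell$. For small $c_2$ its hypothesis holds, $\lambda a\le1$, and the resulting bound is at most $2e^{-c_2\ell/2}$. With (3.6), this shows that

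$$P(|f|>R)\quad\text{and}\quad P(|\xi|>R)\quad\text{are negligible}.\tag{3.11}$$

*Step 2: a one-sided bound for second differences.* Let $\lambda=\pm c_3\sqrt\ell$, where $c_3\le1$ will be chosen small and satisfies $|\lambda|a\le1$. Take a smooth nondecreasing $\rho$ with $\rho(x)=x$ on $[-2R,2R]$, $|\rho|\le3R$, and first three derivatives bounded by $C$. Put

$$\psi=e^{\lambda\rho},\qquad M=E(e^{\lambda\xi};|\xi|\le R),\qquad u=\nu(\psi),\qquad u_0=M\psi(f),\qquad w=u-u_0.$$

For $|z|\le R$ we have $|\tilde\psi(z)-M\psi(z)|\le e^{3|\lambda|R}P(|\xi|>R)$. So by (3.8) and (3.11), Lemma 2 applies with $A=C\ell^2e^{4|\lambda|R}$ and a negligible $\beta$ that does not depend on $c_3$.

When $|f|\le R$ we have $u_0\ge e^{-2|\lambda|R}/2$. Hence, for an absolute $\gamma'>0$ not depending on $c_3$,

$$E\Big(\frac{w^2+V_1(w)+V_2(w)}{u_0^2};\ |f|\le R\Big)\le Ce^{12c_3\ell}\varepsilon^{\gamma'}.$$

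Take $c_3\le\gamma'/24$. Then, outside a negligible event, $\eta\in\Omega_0$, $|f|\le R$, and the ratio in the last display is at most $\varepsilon^{\gamma'/4}$ for both signs of $\lambda$. Fix such an $\eta$.

By (3.7), $|f(\eta-S)|\le2R$ for $|S|\le2$, so $u_0=Me^{\lambda f}$ at all these samples. Writing $r_i=e^{-\lambda D_if}\in[e^{-1},e]$ and $J=\nabla^2f$, we have

$$D_iu_0/u_0=1-r_i,\qquad\Gamma(u_0)_{ij}=r_ir_j(e^{\lambda J_{ij}}-1).$$

These formulas and (3.7) show that $\{V_1(u_0)+V_2(u_0)\}/u_0^2\le Ce^{C\sqrt\ell}$. The first expression for $\Gamma$ then gives

$$\|\Gamma(u)-\Gamma(u_0)\|_2\le Ce^{C\sqrt\ell}\varepsilon^{\gamma'/8}\le1.$$

By Lemma 1(iii), $\Gamma(u_0)+5I$ is positive semidefinite. Let $U^\pm$ be the matrices with entries $e^{\pm|\lambda|J_{ij}}-1$. Dividing rows and columns by the $r_i$, we find that both matrices $Q^\pm=U^\pm+40I$ are positive semidefinite.

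*Step 3: a two-sided bound.* Let $\circ$ denote the entrywise product. Since $(1+U^+_{ij})(1+U^-_{ij})=1$,

$$Q^++Q^-+Q^+\circ Q^-=1680\,I.$$

By Schur's product theorem, all three terms on the left are positive semidefinite. Hence $\|U^\pm\|\le C$.

For real $y$ we have $0\le e^y-1-y\le e^y+e^{-y}-2$. So $U^+-|\lambda|J$ has nonnegative entries that are bounded by those of $U^++U^-$, and its operator norm is at most $\|U^++U^-\|$. Therefore $|\lambda|\,\|J\|\le C$, as required. □

**4. Proofs of Theorems 2 and 3.**

PROOF OF THEOREM 2. Put $q=e^{-1}$ and $p=1-q$. On a sample without ties, our statistic will be the number $N$ of observations in $(0,m/n]$. The number $M$ of these that appear in the resample is asymptotically binomial $(N,p)$. We want to generate, from $M$ alone, a variable distributed nearly as $N$ plus an independent Poisson variable of mean $m$.

This problem has an exact solution in signed measures. Define $k_M(j)$ by

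$$\sum_{j\ge0}k_M(j)s^j=\Big(\frac{s-q}{p}\Big)^Me^{m(s-1)}.\tag{4.1}$$

Then $\sum_jk_M(j)=1$. If $\pi_m$ is the Poisson mass function, the binomial theorem gives

$$\sum_{M=0}^N\binom NMp^Mq^{N-M}k_M(j)=\pi_m(j-N).\tag{4.2}$$

We show that for typical $M$, $k_M$ is exponentially close to a probability. Since $2\sqrt{pq}<1$ and $q<p^2$, we can fix $\gamma\in(0,0.01)$ with

$$(1+2\gamma)(1+2\sqrt{pq})<2-4\gamma,\qquad(1+\gamma)q<p^2.\tag{4.3}$$

Call $N$ typical if $|N-m|\le\gamma m$, and $M$ typical if $|M/p-m|\le2\gamma m$. Put $j_0=(2-4\gamma)m$.

Expanding (4.1) shows that $k_M(j)$ is a positive multiple of

$$c_M(j)=\sum_{i=0}^M\binom Mi(-a)^{M-i}j(j-1)\cdots(j-i+1),\qquad a=qm.$$

These are the monic Charlier polynomials. They satisfy $c_0=1$, $c_1=j-a$ and

$$c_{i+1}=(j-i-a)c_i-ai\,c_{i-1}.$$

If $j\ge(\sqrt a+\sqrt M)^2$, induction gives $c_{i+1}/c_i\ge\sqrt{aM}$ for $0\le i<M$. By the first inequality in (4.3), it follows that

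$$k_M(j)>0\qquad\text{for typical }M\text{ and }j\ge j_0.\tag{4.4}$$

Next, for $s=re^{i\vartheta}$ with $q<r\le1$,

$$|s-q|\le(r-q)\exp\{rq(1-\cos\vartheta)/(r-q)^2\}.$$

So if $Mq\le m(r-q)^2$, the modulus of (4.1) on $|s|=r$ is largest at $s=r$. By (4.3), this condition holds for all $M\le(1+\gamma)m$ and all $r$ in a fixed interval $[r_0,1]$ with $r_0<1$. For such $M$ and $r$, Cauchy's estimate gives

$$|k_M(j)|\le r^{-j}\exp\{-(1-r)(M/p+m)\}.\tag{4.5}$$

Taking $r=1$ gives $|k_M(j)|\le1$. Taking a fixed $r<1$ close enough to $1$ gives $|k_M(j)|\le e^{-cm}$ for typical $M$ and $j<j_0$.

For typical $M$, let $\bar k_M$ be the restriction of $k_M$ to $j\ge j_0$, normalized to be a probability. This is possible by (4.4), and the normalizing constant is within $2me^{-cm}$ of $1$. For other $M$, let $\bar k_M$ be the point mass at $0$.

Let $N$ be typical. Then a binomial $(N,p)$ variable is at most $(1+\gamma)m$, and it is typical except with probability $Ce^{-cm}$. Replacing $k_M$ by $\bar k_M$ therefore changes the left side of (4.2) by at most $Cme^{-cm}$ for each $j\ge j_0$. The right side of (4.2) has mass at least $1-Ce^{-cm}$ on $[j_0,3m]$. Hence, in total variation,

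$$\Big\|\sum_M\binom NMp^Mq^{N-M}\bar k_M-\pi_m(\cdot-N)\Big\|_{TV}\le Cm^2e^{-cm}.\tag{4.6}$$

The randomness needed to sample from $\bar k_M$ is taken from the ties. Let $K$ be the number of distinct indices in a resample and $\Psi_n$ its distribution function. Then $K/n\to p$ in probability, and $K$ is asymptotically normal (Weiss [21]). So $\Psi_n(K)$ is asymptotically uniform.

For a vector $x$ with $k$ distinct coordinates, $M$ of which lie in $(0,m/n]$, define

$$t_n(x)=\begin{cases}M,&k=n,\\ \text{the }\Psi_n(k)\text{-quantile of }\bar k_M,\text{ minus }m,&k<n.\end{cases}$$

This function is symmetric. Almost surely $T_n=N$, whose law converges to $\pi_m$ in total variation.

Given $\mathbf X_n$ and $K$, the count $M$ in the resample is hypergeometric. For fixed $N$, its law tends to the binomial $(N,p)$ law as $K/n\to p$. So the conditional law of $T_n^*+m$, which depends on the data only through $N$, converges for each $N$ to the mixture in (4.6). The convergence is in total variation because these laws are on the integers. Adding the probability that $N$ is not typical, we get $\limsup\Delta_n\le Cm^2e^{-cm}$.

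Finally, the largest atom of $\pi_m$ is of order $m^{-1/2}$. The Kolmogorov distance from $\pi_m$ to a continuous law is at least half that atom, and its distance to a point mass is at least $1/4$. Decreasing $c$ completes the proof. □

PROOF OF THEOREM 3. We may take $\theta_n=0$ and $b_n=1$. Choose $A\ge1$ so that $G'$ gives mass at least $0.99$ to $[-A,A]$ and at most $0.01$ to each interval of length $2/A$.

The convergence in (2.4) is uniform in $x$, since $G'$ is continuous. So, with probability tending to one, the conditional probability is at least $0.95$ that

$$|T_n^*-T_n|\le AB_n\quad\text{and}\quad|T_n^*|\ge B_n/A.$$

These inequalities imply $|T_n^*|\le A(|T_n|+B_n)$ and $|T_n|+B_n\le3A^2|T_n^*|$. Therefore, for a large constant $D\ge\log(3A^2)$, Proposition 1 applies to

$$Z=D^{-1}\log(1+|T_n|+B_n),\qquad Z^*=D^{-1}\log(1+|T_n^*|),$$

with $\beta\to0$. Letting $n\to\infty$ shows that $G$ gives mass at most $C_\lambda e^{-\lambda x}$ to $\{y:|y|>e^{Dx}\}$, for all $x,\lambda>0$. So all its moments are finite.

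For the last assertion, let the $X_i$ be standard normal and take $T_n=B_n=\exp(\sqrt n\,\bar X_n)$ and $\theta_n=b_n=1$. Then

$$(T_n^*-T_n)/B_n=\exp\{\sqrt n(\bar Y_n-\bar X_n)\}-1.$$

By the bootstrap central limit theorem, its conditional law converges to the law of $e^{X_1}-1$. This is also the law of $T_n-1$. □

**5. Remarks.** The failure found in [1] is determined by the limit law. No change of estimator or population removes it while the limit remains a nonnormal stable law, and neither does a random norming of the same order. Theorem 2 marks how far this conclusion can be strengthened: over all statistics, the error is not bounded below by any power of $\delta(G)$.

The statistic in Theorem 2 uses ties and is tuned to one population. It is an extremal example and is not proposed for practical use. Larger lower bounds may hold for restricted classes of statistics. We have not tried to find the best constants, or to remove $n^{-1}$ from (2.3).

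The centering of $T^*$ at $T$ matters. Austern and Syrgkanis ([2], Example 3.3) give a nonsymmetric statistic with a chi-squared limit whose bootstrap law is consistent when centered at its own conditional mean. Roots whose denominator is recomputed on each resample are also outside our results.

Theorem 1 can be read as $\delta(G)\le C\{\log(1/\varepsilon)\}^{-1/2}$. The same modulus occurs in Sapogov's stability theorem [18] for Cramér's decomposition of the normal law, where Maloshevskii [16] proved it sharp. Those results assume that a sum is nearly normal, whereas no normal law enters our hypothesis. Lemma 1(iii) is a discrete form of the semi-log-convexity of Gaussian averages used, for example, by Eldan and Lee [8].

## APPENDIX

The notation is that of Section 3. The first result replaces resampling by independent thinning of a Poisson sample.

THEOREM A. *For every real measurable function $Z^*$ of $\mathbf Y_n$ there is a probability kernel $\kappa_\zeta$, symmetric in $\zeta$, such that (3.2) holds for all bounded measurable $\psi$.*

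PROOF. We may assume that $n$ is large and $|\psi|\le1$. A resample can be generated in two stages. First draw the partition $\Pi$ of $\{1,\dots,n\}$ that records which draws use the same index. Then assign to its $K$ blocks $K$ observations chosen without replacement.

Since $EK\le0.65n$ and $\operatorname{Var}K\le n$, conditioning $\Pi$ on $K\le0.7n$ changes expectations by at most $C/n$. We condition in this way from now on.

If $\zeta$ has at least $0.7n$ points, let $\kappa_\zeta$ be the law of $Z^*$ when the $K$ observations are chosen from $\zeta$. Otherwise let $\kappa_\zeta$ be the point mass at $0$. Except with probability $n^{-1/3}$, we have $|N-n|\le n^{2/3}$. In that case the thinned sample has at least $0.7n$ points with probability at least $1-C/n$, and so $|\nu_\eta(\psi)-\kappa_\eta(\psi)|\le C/n$.

It remains to compare $\kappa_\eta(\psi)$ with $\kappa_{\mathbf X_n}(\psi)$. Fix $\Pi$, and let $U_r$ be the average of $\psi(Z^*)$ over choices from $X_1,\dots,X_r$. This is a $U$-statistic of order $K$ and a reverse martingale in $r$. By Hoeffding's decomposition [12],

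$$\operatorname{Var}U_r=\sum_{j=1}^Kw_j\rho_j(r),\qquad\rho_j(r)=\binom Kj\Big/\binom rj,$$

where $w_j\ge0$ and $\sum w_j=\operatorname{Var}U_K\le1$. For $r\ge n-n^{2/3}$,

$$\rho_j(r)-\rho_j(r+1)=\frac{j\rho_j(r)}{r+1}\le\frac{j(3/4)^j}{r+1}\le\frac Cn.$$

Thus $E(U_r-U_n)^2=|\operatorname{Var}U_r-\operatorname{Var}U_n|\le Cn^{-1/3}$ when $|r-n|\le n^{2/3}$. Averaging over $\Pi$ and $N$ gives (3.2). □

The next result is Herbst's argument with an exceptional set.

THEOREM B. *Let $F$ be a functional with $V_1(F)\le W$ everywhere and $P(|F|\le4)\ge1/2$. Suppose that $V_1(F)\le v$ and $|\nabla F|_\infty\le a$ outside an event of probability $\beta$. If $\lambda,x>0$ and $W\beta e^{4\lambda x}\le v$, then*

$$P(|F|\ge x)\le2\exp\{-\lambda(x-4-2\sqrt v)+v\lambda^2e^{\lambda a}\}.$$

PROOF. Truncating $F$ at $\pm x$ preserves the hypotheses and the event $|F|\ge x$, so assume $|F|\le x$. By (3.1), $\operatorname{Var}F\le2v$, and hence $|EF|\le4+2\sqrt v$.

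Write $\operatorname{Ent}Y=EY\log Y-EY\log EY$. Wu's inequality ([22], Theorem 1.1), combined with Mecke's formula, states that

$$\operatorname{Ent}(e^{sF})\le E\,e^{sF}\sum_i\big(e^{-sD_iF}-1+sD_iF\big).$$

Use $e^y-1-y\le y^2e^{|y|}/2$ and $Ee^{sF}\ge e^{-\lambda x}$. For $|s|\le\lambda$ we obtain

$$\frac{\operatorname{Ent}(e^{sF})}{Ee^{sF}}\le\frac{s^2}2\big(ve^{\lambda a}+W\beta e^{4\lambda x}\big)\le s^2ve^{\lambda a}.$$

The left side is $s^2$ times the derivative of $s^{-1}\log Ee^{sF}$. Integration gives $\log Ee^{\pm\lambda(F-EF)}\le v\lambda^2e^{\lambda a}$, and Markov's inequality finishes the proof. □

The last result is a second order Poincaré inequality of the kind introduced by Chatterjee [4] and developed for Poisson processes by Last, Peccati and Schulte [15]. We need a version with the operator norm. The monotonicity argument for the Kolmogorov distance is due to Shao and Zhang [20] and, on the Poisson space, to Lachièze-Rey, Peccati and Yang [14].

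THEOREM C. *Let $f$ be a bounded functional with variance $\sigma^2>0$, and put*

$$\alpha(f)=\{E|\nabla f|_\infty^4+E\|\nabla^2f\|^4\}^{1/4},\qquad\Lambda(f)=\{E(V_1(f)+V_2(f))^2\}^{1/4}.$$

*Then $\sup_z|P(f-Ef\le\sigma z)-\Phi(z)|\le C\alpha(f)\Lambda(f)/\sigma^2$, where $\Phi$ is the standard normal distribution function.*

PROOF. Assume $Ef=0$ and $\sigma=1$, and let $\mu$ be the intensity of $\eta$. Form $\eta^s$ by retaining each point of $\eta$ with probability $s$ and adding an independent Poisson process of intensity $(1-s)\mu$. Mehler's formula ([15], Section 3) states that $P_sf:=E(f(\eta^s)\mid\eta)=\sum_ks^kf_k$. Put

$$h=\int_0^1s^{-1}P_sf\,ds=\sum_{k\ge1}f_k/k.$$

The integral converges at every sample, since $|P_sf|\le2s(N+n)\sup|f|$.

From the definition of $P_s$,

$$D_SP_sf=E\big(1\{S\text{ is retained}\}D_Sf(\eta^s)\mid\eta\big).$$

The Cauchy–Schwarz inequality now gives $\rho(P_sf)^2\le sP_s(\rho(f)^2)$, where $\rho(F)$ is any of $|\nabla F|_\infty$, $\|\nabla^2F\|$ and $\{V_1(F)+V_2(F)\}^{1/2}$. For the operator norm, note that the restriction of a unit vector to the retained points has norm at most $1$ and mean square norm $s$. Integrating over $s$, we get

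$$\alpha(h)\le2\alpha(f),\qquad\Lambda(h)\le2\Lambda(f).\tag{A.1}$$

Write $a=\nabla f$, $b=\nabla h$, $J=\nabla^2f$, $J'=\nabla^2h$ and $\tau=\sum a_ib_i$. By (3.1), $E\tau=1$.

Let $g$ be the bounded solution of $g'(x)-xg(x)=1\{x\le z\}-\Phi(z)$, with $g'(z)$ defined by this equation. Then $|g'|\le1$, and $xg(x)$ is nondecreasing and bounded by $1$ in modulus ([5], Lemma 2.3). So $k(x)=xg(x)+1\{x>z\}$ is nondecreasing, $|k|\le2$, and

$$|D_ig(f)-g'(f)a_i|\le a_iD_ik(f).$$

By (3.1), $Efg(f)=E\sum b_iD_ig(f)$. Hence

$$|P(f\le z)-\Phi(z)|\le E|\tau-1|+E\sum_ia_i|b_i|D_ik(f).\tag{A.2}$$

For the first term, direct calculation gives

$$D_j\tau=a_jb_j+(Jb)_j+(J'a)_j-\sum_iJ_{ij}J'_{ij}.$$

Therefore $|\nabla\tau|\le(|a|_\infty+\|J\|)|b|+\|J'\|(|a|+\|J\|_2)$. By (3.1) and (A.1), $\operatorname{Var}\tau\le C\alpha(f)^2\Lambda(f)^2$.

For the second term, let $D_x^+F$ be the change in $F$ when a point $x$ is added, and put $U_x=D_x^+f\,|D_x^+h|$. By Mecke's formula, the term equals $Ek(f)\mathcal I$, where

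$$\mathcal I=\sum_iU_{X_i}(\eta-i)-\int U_x(\eta)\,\mu(dx)$$

is the Skorohod integral of $U$. By [15], Corollary 2.4,

$$E\mathcal I^2\le E\int U_x^2\,\mu(dx)+E\iint(D_y^+U_x)^2\,\mu(dx)\mu(dy).$$

By Mecke's formula again, the right side equals

$$E\sum_ia_i^2b_i^2+E\sum_{i\ne j}\big(a_i|b_i|-(a_i-J_{ij})|b_i-J'_{ij}|\big)^2.$$

The expression in parentheses is at most $|J_{ij}|\,|b|_\infty+(|a|_\infty+\|J\|)|J'_{ij}|$ in modulus. So (A.1) gives $E\mathcal I^2\le C\alpha(f)^2\Lambda(f)^2$. Both terms in (A.2) are therefore at most $C\alpha(f)\Lambda(f)$. □
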